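\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{tv}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\Hyp}[1]{\textbf{H}\ref{#1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
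\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}

\title[The hidden curvature of total variation]{Bayesian computation without strong convexity: the hidden curvature of isotropic total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Total-variation posteriors are a standard model in Bayesian imaging. When the forward operator has a null space their potential is not strongly convex, and the known guarantees for Langevin algorithms deteriorate quickly with the number $d$ of pixels. This paper shows that, on a two-dimensional periodic grid, the isotropic total variation supplies the missing curvature. For every linear Gaussian observation model that does not annihilate constant images, and for all data, the posterior satisfies a transport inequality and a Brascamp--Lieb inequality with universal constants. In both, the prior acts as a smoothness penalty whose curvature decays like the inverse cube of the local contrast. The cube is sharp, and for the anisotropic total variation no power suffices. Two guarantees follow for the Moreau--Yosida unadjusted Langevin algorithm when the operator observes local averages. If the posterior mean-square intensity is bounded, then $O(\varepsilon^{-6})$ iterations give a Wasserstein error $\varepsilon$ per pixel, whatever the value of $d$. If the expected local contrast is also bounded, then $\widetilde O(d\varepsilon^{-2})$ iterations with decreasing steps give an error $\varepsilon$ in total variation distance. For deconvolution with a fixed, finitely supported kernel of unit sum, these conditions are proved for all uniformly bounded data, even when the blur is not invertible.
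\end{abstract}

\maketitle

\section{Introduction}

Most imaging inverse problems are ill-posed. A uniform blur erases certain frequencies, and a tomographic scanner may record only a small fraction of them. The lost information has to come from a prior, and the total variation \cite{ROF} is a classical choice. The resulting posterior is log-concave, so its mode can be found by convex optimisation. Error bars, hypothesis tests and model comparisons depend on more than the mode, and are usually computed by Markov chain Monte Carlo (MCMC).

Durmus, Moulines and Pereyra \cite{DMP} introduced the Moreau--Yosida unadjusted Langevin algorithm (MYULA) for this purpose. Their analysis distinguishes two regimes. At a fixed smoothing parameter, their iteration bound grows like $d\log d$ with the dimension $d$ if the potential is strongly convex at large distances, and like $d^5$ if it is only convex. Later work has narrowed this gap without closing it. Without strong convexity, the general-purpose bounds scale like the squared initial distance times the squared Lipschitz constant of the penalty \cite{DMM,FYC}, which is $d^2$ for an image. The recent refined analyses of MYULA \cite{XZ1,XZ2} assume a strongly convex data term.

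Ill-posed problems fall in the unfavourable regime, for three reasons. First, the likelihood is flat along the null space of the operator. Second, the total variation is positively homogeneous, and the full potential can be constant on segments of length of order $\sqrt d$. Third, the data destroy the symmetries on which many fluctuation estimates for such potentials rest. Nevertheless, \cite{DMP} reports accurate results for total-variation deblurring with $d=256^2$ pixels after $10^5$ iterations. This raises the question of whether such posteriors are really ill-conditioned.

This paper shows that they are much better conditioned than their potential suggests. Write $\beta$ for the weight of the isotropic total variation, $L_f$ for the Lipschitz constant of the gradient of the data term, and $r=(L_f+\beta^2)^{-1/2}$. At a pixel where the image gradient has size $t$, the prior provides a curvature of order
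\begin{equation}\label{eq:omega}
\omega(t)=\frac{\beta r^2}{(r+t)^3}
\end{equation}
\emph{in every direction}, including the one in which its Hessian vanishes. Theorems \ref{thm:transport} and \ref{thm:BL} make this precise, with universal constants, for all data and every operator that does not annihilate constant images. In particular, when the expected local contrast is bounded, the posterior covariance is equivalent, up to constants, to that of a Gaussian smoothness model.

We then derive guarantees for MYULA with respect to the exact posterior, for operators that observe local averages. Under a second-moment bound, a fixed accuracy per pixel is reached in a number of iterations that does not depend on $d$ (Theorem \ref{thm:pixel}). Under an additional bound on the expected local contrast, $\widetilde O(d)$ iterations suffice in total variation distance (Theorem \ref{thm:tv}). For deconvolution with a finite kernel we prove both bounds for all bounded data. For general operators and general data they remain hypotheses. Isotropy is essential: with the anisotropic total variation, the posterior variance can be exponentially large in the contrast.

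The paper has the following structure. Section \ref{sec:setting} sets out the notation, the models and the algorithm. Section \ref{sec:main} states the curvature inequalities and the convergence results, and relates them to earlier work. Section \ref{sec:appli} treats deconvolution, tomography and an example that establishes sharpness. Section \ref{sec:conclusion} concludes. The proofs are given in Appendices \ref{app:transport}--\ref{app:appli}.

\section{Bayesian models and computation}\label{sec:setting}

\subsection{Notations and conventions}
Images are vectors $x\in\R^d$ indexed by the periodic grid $\T=(\Z/N\Z)^2$, with $N\ge2$ and $d=N^2$. The unit steps of the grid are $e_1,e_2$, the graph distance from $j$ to $0$ is $|j|$, convolution is written $*$, and $\one$ is the constant image. The Euclidean norm and the associated operator norm are written $\norm{\cdot}$, the $\ell_s$ norm is $\norm{\cdot}_s$, and $\preceq$ is the order on symmetric matrices. Set
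\[
D_ix=(x_{i+e_1}-x_i,\;x_{i+e_2}-x_i)\in\R^2,\qquad
\TV(x)=\sum_{i\in\T}\norm{D_ix},\qquad
\Delta=\sum_{i\in\T}D_i^\top D_i\preceq 8I .
\]

For probability measures, $\KL(\nu|\mu)$ is the relative entropy, $\Was_2$ is the quadratic Wasserstein distance, and $\dtv(\nu,\mu)=\sup_B|\nu(B)-\mu(B)|$. The Poincar\'e constant $C_P(\mu)$ is the best constant in $\Var_\mu F\le C_P(\mu)\,\mu(\norm{\nabla F}^2)$. The letters $c,C$ denote positive constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. Constants are universal unless a dependence is stated, and they never depend on $d$.

We often use Borell's lemma \cite{Borell}: if $Y$ is a log-concave random vector and $\psi$ is a seminorm with $\E\psi(Y)>0$, then
\begin{equation}\label{eq:borell}
\E\exp\{c\,\psi(Y)/\E\psi(Y)\}\le2 .
\end{equation}

\subsection{Ill-posed imaging problems}
We consider posterior distributions of the form
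\begin{equation}\label{eq:posterior}
\pi(x)\propto \mathrm{e}^{-U(x)},\qquad U=f+g,\qquad g=\beta\TV,\qquad\beta>0,
\end{equation}
and $X$ always denotes a random image with law $\pi$.

\begin{assumption}\label{H:f}
The function $f$ is bounded below and its gradient is $L_f$-Lipschitz. There is a matrix $G\succeq0$ with $G\one\ne0$ such that $x\mapsto f(x)-\ps{x}{Gx}/2$ is convex.
\end{assumption}

The main example is the linear Gaussian model
\begin{equation}\label{eq:linear}
f(x)=\norm{Ax-y}^2/(2\sigma^2),\qquad G=A^\top A/\sigma^2,\qquad A\one\neq0 .
\end{equation}
The matrix $G$ may have rank one. Under \Hyp{H:f} the convex function $U$ tends to infinity along every ray, so $\pi$ is a probability measure with moments of all orders. Define
\[
r=(L_f+\beta^2)^{-1/2},\qquad m_i=\E\norm{D_iX}.
\]
We call $m_i$ the \emph{expected local contrast} at pixel $i$.

If $\Psi$ is locally Lipschitz and $\Psi$, $\partial_j\Psi$ and $\Psi\partial_jU$ are $\pi$-integrable, integration by parts gives
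\begin{equation}\label{eq:ibp}
\E[\partial_j\Psi(X)]=\E[\Psi(X)\,\partial_jU(X)].
\end{equation}
We have $|\partial_jg|\le4\beta$ almost everywhere. Taking $\Psi=\partial_jf$ therefore gives $\E(\partial_jU)^2\le L_f+4\beta\,\E|\partial_jU|$, and so
\begin{equation}\label{eq:score}
\{\E(\partial_jU(X))^2\}^{1/2}\le5/r .
\end{equation}
This bound uses no property of the convex function $g$ other than $|\partial_jg|\le4\beta$.

The prior only sees differences between pixels. To control the pixels themselves, we sometimes ask that the data term see local averages.

\begin{assumption}\label{H:K}
There are $\alpha,\ell>0$ and $K:\T\to\R$ such that $\sum_jK_j=1$, $\sum_j|K_j|\,|j|\le\ell$, and $\ps{w}{Gw}\ge\alpha\norm{K*w}^2$ for all $w\in\R^d$.
\end{assumption}

This allows a null space that fills any fixed fraction, less than one, of the dimensions (see Section \ref{sec:tomo}). A translation by $j$ is a composition of $|j|$ unit translations, so \Hyp{H:K} gives
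\begin{equation}\label{eq:K}
\norm{w-K*w}_s\le\ell\Big(\sum_i\norm{D_iw}^s\Big)^{1/s},\qquad s=1,2 .
\end{equation}
In particular,
\begin{equation}\label{eq:K2}
\norm{w}^2\le2\alpha^{-1}\ps{w}{Gw}+2\ell^2\ps{w}{\Delta w}.
\end{equation}

\subsection{Bayesian computation: the Moreau--Yosida unadjusted Langevin algorithm}
For $\lambda>0$, let $g^\lambda(x)=\min_z\{g(z)+\norm{x-z}^2/(2\lambda)\}$, and let $\prox_g^\lambda(x)$ be the minimiser. The envelope $g^\lambda$ is convex, with gradient $(x-\prox_g^\lambda(x))/\lambda$. MYULA \cite{DMP} is the Markov chain
\begin{equation}\label{eq:myula}
X^{(k+1)}=X^{(k)}-\gamma\nabla f(X^{(k)})-\gamma\nabla g^\lambda(X^{(k)})+\sqrt{2\gamma}\,Z^{(k+1)},
\end{equation}
where the $Z^{(k)}$ are independent standard Gaussian vectors. Throughout, $\lambda$ is any number in $[2\gamma,10\gamma]$. A \emph{run of length $n$} returns $X^{(k)}$ for an independent index $k$ that is uniform on $\{1,\dots,n\}$.

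\section{Hidden curvature and proximal MCMC}\label{sec:main}

\subsection{Curvature inequalities}
We begin with the heuristic behind \eqref{eq:omega}. The Hessian of $p\mapsto\beta\norm p$ on $\R^2$ has eigenvalue $0$ along $p$ and $\beta/\norm p$ across $p$. By \eqref{eq:score}, the posterior cannot localise a pixel to a precision much better than $r$. The direction of a large gradient $p=D_iX$ therefore fluctuates through an angle of order at least $r/\norm p$. A fixed perturbation cannot stay aligned with the flat direction, and it meets an average curvature of order $(\beta/\norm p)(r/\norm p)^2$.

A perturbation that depends on $x$ could turn with the flat direction. The first theorem shows that it then pays at least as much in entropy. For $p,q\in\R^2$ define
\[
\cost(p,q)=\frac{\beta r^2\norm q^2}{(r+\norm p)^2\,(r+\norm p+\norm q)} .
\]
This cost behaves like $\omega(\norm p)\norm q^2$ for small $q$ and grows linearly for large $q$.

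\begin{theorem}\label{thm:transport}
Assume \Hyp{H:f}. Let $\nu$ be a probability measure with a finite second moment and a positive, locally Lipschitz density. Let $(X,X+W)$ be the $\Was_2$-optimal coupling of $\pi$ and $\nu$. Then, for a universal constant $c_0>0$,
\[
\tfrac12\,\E\ps{W}{GW}+c_0\sum_{i\in\T}\E\,\cost(D_iX,D_iW)\;\le\;\KL(\nu|\pi).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:transport}.
\end{proof}

The classical Brascamp--Lieb inequality \cite{BL} involves the inverse of $\nabla^2U$, and this matrix can be singular. The next result replaces it by
\[
\Hm(x)=G+\sum_{i\in\T}\omega(\norm{D_ix})\,D_i^\top D_i ,
\]
which is positive definite for every $x$ under \Hyp{H:f}.

\begin{theorem}\label{thm:BL}
Assume \Hyp{H:f}.
\begin{enumerate}[label=\alph*)]
\item For every smooth function $F$ with bounded gradient,
\[
\Var F(X)\le C\,\E\ps{\nabla F(X)}{\Hm(X)^{-1}\nabla F(X)} .
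\]
\item The posterior covariance satisfies
\[
\Cov(X)\preceq C\Big(G+\sum_{i\in\T}\omega(m_i)\,D_i^\top D_i\Big)^{-1}.
\]
\item If $f$ has the form \eqref{eq:linear} and $\max_im_i\le M$, then
\[
\big(G+10\,\omega(0)\Delta\big)^{-1}\preceq\Cov(X)\preceq C\big(G+\omega(M)\Delta\big)^{-1}.
\]
\item If \Hyp{H:K} holds and $\max_im_i\le M$, then
\[
\norm{\Cov(X)}\lesssim\frac1\alpha+\frac{\ell^2}{\omega(M)},\qquad
C_P(\pi)\lesssim\Big(\frac1\alpha+\frac{\ell^2}{\omega(M)}\Big)\log d .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:BL}.
\end{proof}

Part b) bounds the posterior variance of every linear feature by its variance in a Gaussian model whose couplings weaken across the edges of the image. Part d) bounds the relaxation time of the Langevin diffusion for $\pi$.

\subsection{Convergence analysis of MYULA}
We need one more assumption, which says that the root-mean-square pixel intensity is at most $R$.

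\begin{assumption}\label{H:R}
The chain starts at a point $x_0$, and $R\ge r$ satisfies $\norm{x_0}^2\le R^2d$ and $\E\norm X^2\le R^2d$.
\end{assumption}

Image errors are usually reported per pixel. In that metric the number of iterations does not depend on the size of the image.

\begin{theorem}\label{thm:pixel}
Assume \Hyp{H:f}, \Hyp{H:K} and \Hyp{H:R}. Let $\kappa\in(0,1]$, $\gamma=\kappa r^2/96$ and $n=\lceil9R^2/(\gamma\kappa)\rceil$. The output $X'$ of a run of length $n$ can be coupled with $X\sim\pi$ so that
\[
\frac1d\,\E\norm{X'-X}_1\le\Big(\frac{2\kappa}\alpha\Big)^{1/2}+C\ell\Big(\frac{\kappa R^4}{\beta r^2}\Big)^{1/3}.
\]
In particular, for $\varepsilon\in(0,1)$, an error $\varepsilon$ is reached with at most $CR^{10}\varepsilon^{-6}$ iterations, where $C$ now depends on $L_f,\beta,\alpha,\ell$ only.
\end{theorem}
\begin{proof}
See Appendix \ref{app:myula}.
\end{proof}

The same bound controls the mean absolute difference between $\E X'$ and the posterior mean. It also controls the average, over pixels, of the $1$-Wasserstein errors of the marginals.

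For the much stronger total variation distance we use decreasing steps. Perform successive runs $j=0,\dots,J$ with $\gamma_j=2^{-j}r^2/96$, and start each run from the output of the previous one.

\begin{theorem}\label{thm:tv}
Assume \Hyp{H:f}, \Hyp{H:K}, \Hyp{H:R} and $\max_im_i\le M$ with $M\ge1$. Let $\varepsilon\in(0,1/2)$ and $J=\lceil\log_2(d/\varepsilon^2)\rceil$. There are run lengths $n_0,\dots,n_J$, given in the proof, such that the law $\mu$ of the final output satisfies $\dtv(\mu,\pi)\le\varepsilon$, and
\[
\sum_{j=0}^Jn_j\le C\big\{R^2+M^4\,d\,\varepsilon^{-2}\log^6(d/\varepsilon)\big\},
\]
where $C$ depends on $L_f,\beta,\alpha,\ell$ only.
\end{theorem}
\begin{proof}
See Appendix \ref{app:myula}.
\end{proof}

Both theorems compare the output with $\pi$ itself, so they account for the smoothing bias as well as the discretisation bias.

\subsection{Connections to earlier work}
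The lower bound on relative entropy in Lemma \ref{lem:entropy} is a standard transport argument \cite{CE02}. Its Jacobian term has been used before in the absence of strong convexity \cite{K14,CE17}. The closest precedent is Klartag's dimension-free logarithmic Sobolev inequality for log-concave measures on a cube whose potential has bounded pure second derivatives \cite{K14}. There the confinement comes from the faces of the cube, and the constant is exponential in the bound on the derivatives. The new step here is Lemma \ref{lem:local}, which obtains curvature from the rotation of the flat direction, with polynomial constants. Passing from a transport inequality to a variance inequality by linearisation is a device from \cite{OV}.

Barthe and Klartag \cite{BK} bound the Poincar\'e constant of even log-concave perturbations of product measures, a class that excludes general data. In statistical mechanics, gradient fields without uniform convexity are studied in \cite{BS,MP,AW,Dario}, among others. The idea that thermal fluctuations repair a degenerate Hessian is used in \cite{Dario}. These works treat nearest-neighbour interactions, without a general non-local data term.

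In imaging, Lassas and Siltanen \cite{LS} proved that the one-dimensional total-variation prior, suitably scaled, converges to a Gaussian smoothness prior as the grid is refined. Theorem \ref{thm:BL}-c) is a two-dimensional statement in the same spirit, for covariances at a fixed resolution.

Finally, Lemma \ref{lem:evi} adapts to MYULA the convex-optimisation analysis of Durmus, Majewski and Miasojedow \cite{DMM}. That analysis makes the relative entropy per pixel small. For a general log-concave target this does not make the error per pixel small, and Theorem \ref{thm:transport} is what provides the implication.

\section{Applications}\label{sec:appli}

\subsection{Image deconvolution}
Let $K:\Z^2\to\R$ be a fixed, finitely supported kernel with $\sum_jK_j=1$, and consider \eqref{eq:linear} with $Ax=K*x$. The Fourier transform of $K$ may vanish, as it does for the uniform blurs in the first experiment of \cite{DMP}. Assumptions \Hyp{H:f} and \Hyp{H:K} hold with $L_f=\norm K_1^2/\sigma^2$, $\alpha=\sigma^{-2}$, and $\ell$ depending only on $K$. The remaining hypotheses follow from a condition on the data alone.

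\begin{proposition}\label{prop:deconv}
Suppose that, for some $R_0>0$ and $\Lambda\ge1$,
\begin{equation}\label{eq:data}
\sum_{j\in B}y_j^2\le R_0^2\,(\#B+\Lambda)\qquad\text{for every ball $B$ of $\T$.}
\end{equation}
Then $\max_j\E|X_j|\le C\Lambda$, where $C$ depends on $K,\sigma,\beta,R_0$ only.
\end{proposition}
\begin{proof}
See Appendix \ref{app:appli}.
\end{proof}

If $\norm y_\infty\le R_0$, then \eqref{eq:data} holds with $\Lambda=1$. Now let $y=Ax^\circ+\sigma z$ with $z$ standard Gaussian. For each of the at most $d^2$ balls, $\sum_{j\in B}z_j^2\le2\,\#B+3t$ with probability at least $1-\mathrm{e}^{-t}$. Hence \eqref{eq:data} holds with probability at least $1-\delta$, with $\Lambda=1+\log(d/\delta)$ and $R_0$ depending only on $K$, $\sigma$ and $\norm{x^\circ}_\infty$.

\begin{corollary}\label{cor:deconv}
Assume \eqref{eq:data}, and let constants depend on $K,\sigma,\beta,R_0$ only. Then
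\[
\norm{\Cov(X)}\lesssim\Lambda^3,\qquad C_P(\pi)\lesssim\Lambda^3\log d .
\]
For $\varepsilon\in(0,1/2)$, MYULA started at $0$ reaches an error $\varepsilon$ per pixel in $O(\Lambda^{10}\varepsilon^{-6})$ iterations. With decreasing steps, it reaches an error $\varepsilon$ in total variation distance in $O(\Lambda^4d\,\varepsilon^{-2}\log^6(d/\varepsilon))$ iterations.
\end{corollary}
\begin{proof}
By Proposition \ref{prop:deconv} and \eqref{eq:borell} we may take $M=R=C\Lambda$ in Theorems \ref{thm:BL}, \ref{thm:pixel} and \ref{thm:tv}.
\end{proof}

The Jacobian of the posterior mean with respect to $y$ is $\Cov(X)A^\top/\sigma^2$. On $\{\norm y_\infty\le R_0\}$, the posterior mean is therefore a Lipschitz function of the data, with a constant that does not depend on the resolution.

\subsection{Tomographic reconstruction and general operators}\label{sec:tomo}
Suppose that $A$ records a subset of the orthonormal Fourier coefficients, as in the third experiment of \cite{DMP}, and that this subset contains all frequencies in a fixed square $[-\vartheta,\vartheta]^2$. Choose a smooth even function with values in $[0,1]$, supported in this square and equal to $1$ at the origin. Let $K$ be the periodisation of its sequence of Fourier coefficients. Then \Hyp{H:K} holds with $\alpha=\sigma^{-2}$ and $\ell$ depending only on $\vartheta$, whatever the rest of the mask.

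We have no analogue of Proposition \ref{prop:deconv} for such non-local operators. The contrast bound does hold for every operator when the data follow the model.

\begin{proposition}\label{prop:model}
Consider \eqref{eq:linear} with $y=Ax^\circ+\sigma z$, where $z$ is standard Gaussian and independent of $x^\circ$. Suppose that the zero-mean part of $x^\circ$ has density proportional to $\mathrm{e}^{-\beta\TV}$ on $\one^\perp$. Then, with probability at least $1-\delta$, $\max_im_i\le C\beta^{-1}\log(2d/\delta)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:appli}.
\end{proof}

\subsection{Sharpness and the anisotropic total variation}
A single missing frequency is enough to show that \eqref{eq:omega} has the right exponent. Let $N$ be a multiple of $4$, let $M\ge1$, and for $i=(i_1,i_2)$ set
\[
v_i=(-1)^{i_1},\qquad y_i=M\,\mathrm{Re}\big(\sqrt{-1}^{\;i_1}\big),\qquad A=I-vv^\top/d,\qquad\sigma=\beta=1 .
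\]
Thus $y$ repeats the pattern $M,0,-M,0$ in the direction $e_1$. Here $L_f=1$, and \Hyp{H:K} holds with $\alpha=1$, $\ell=1/2$ and $K_0=K_{e_1}=1/2$. The potential is constant on the segment $\{y+tv:|t|\le M/2\}$, which has length $M\sqrt d$.

\begin{proposition}\label{prop:sharp}
In this example, $\max_im_i\le8M$ and $\norm{\Cov(X)}\ge c\min(d,M^3)$. If $\TV(x)$ is replaced by $\sum_i\norm{D_ix}_1$, then $\max_im_i\le8M$ still holds, and $\norm{\Cov(X)}\ge c\min(d,\mathrm{e}^{cM})$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:appli}.
\end{proof}

For $d\ge M^3$ the first bound matches Theorem \ref{thm:BL}-d). The two discretisations of the total variation are often treated as interchangeable, but their posteriors can differ exponentially in conditioning.

\section{Conclusion}\label{sec:conclusion}
The isotropic total variation is not strongly convex, yet under the posterior it provides curvature in all directions, at the sharp rate \eqref{eq:omega}. For deconvolution with a finite kernel and bounded data, this gives a dimension-free bound on the posterior covariance, and iteration counts for MYULA that are dimension-free per pixel and nearly linear in total variation distance.

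Our numerical constants are far from optimal and are not meant for tuning the algorithm. We also do not claim that the exponents in Theorems \ref{thm:pixel} and \ref{thm:tv} are the best possible. It remains open to bound the expected local contrast for Fourier masks and arbitrary bounded images, and to find conditions under which real-valued $\ell_1$ priors enjoy polynomial constants.

\appendix

\section{Proof of Theorem \ref{thm:transport}}\label{app:transport}

The change of variables $x\mapsto x/r$ replaces $(L_f,G,\beta)$ by $(r^2L_f,r^2G,r\beta)$ and leaves each term of the inequality unchanged. We therefore assume in this appendix that $r=1$, so that $L_f\le1$ and $\beta\le1$. We may also assume that $\KL(\nu|\pi)<\infty$.

The optimal map between two positive, locally H\"older densities on $\R^d$ is the gradient of a convex function and is a $C^1$ diffeomorphism \cite{CF}. Thus $W=W(X)$ for a $C^1$ vector field $W$, whose Jacobian $S=\nabla W$ is symmetric with $I+S\succ0$. For $p\ne0$ let
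\[
\delta(p,q)=\norm{p+q}-\ps{p}{p+q}/\norm p\ \ge0
\]
be the Bregman divergence of the Euclidean norm. We need two lemmas.

\begin{lemma}\label{lem:entropy}
We have
\[
\KL(\nu|\pi)\ge\tfrac12\E\ps W{GW}+\beta\sum_i\E\,\delta(D_iX,D_iW)+\E\tr\{S-\log(I+S)\}.
\]
\end{lemma}
\begin{proof}
For $t\in[0,1]$ let $\psi(t)=U(X+tW)-U(X)-\log\det(I+tS)$. This function is convex, and $\psi(0)=0$. The map $x\mapsto x+tW(x)$ is an injective local diffeomorphism. By a change of variables, $\E\psi(t)$ is the relative entropy of the law of $X+tW$ with respect to $\pi$. Hence $\E\psi(t)\ge0$ and $\E\psi(1)=\KL(\nu|\pi)$, which gives
\[
\E[\psi(1)-\psi(t)/t]\le\KL(\nu|\pi).
\]
The integrand is non-negative and increases to $\psi(1)-\psi'(0)$ as $t\downarrow0$. Almost surely $D_iX\neq0$ for all $i$, and then
\[
\psi(1)-\psi'(0)=U(X+W)-U(X)-\ps{\nabla U(X)}W+\tr\{S-\log(I+S)\}.
\]
The claim follows from monotone convergence and \Hyp{H:f}.
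\end{proof}

The second lemma concerns a single pixel. Let $\Phi(s)=\min(s^2,s)$.

\begin{lemma}\label{lem:local}
Fix $i\in\T$. Write $p=D_ix$, $q=D_iW(x)$, $\partial_k=\partial/\partial x_{i+e_k}$ for $k=1,2$, and $s=\norm{\partial_1q}+\norm{\partial_2q}$. Then, with all functions evaluated at $X$,
\[
\E\,\frac{\norm q^2}{(1+\norm p^2)(1+\norm p^2+\norm q^2)^{1/2}}\lesssim\E\,\delta(p,q)+\E\,\Phi(s).
\]
\end{lemma}
\begin{proof}
We may assume that $\E\Phi(s)<\infty$, so that $\E s<\infty$. Write $\delta=\delta(p,q)$ and set
\[
\rho=(1+\norm p^2)^{1/2},\qquad\tau=(1+\norm p^2+\norm q^2)^{1/2},\qquad
u=\frac{\norm q}{\rho\sqrt\tau},\qquad t=\frac{\norm q}{\rho\tau}.
\]
Then $t\le\min(1,u)$ and $u^2\le\norm q$. The quantity to be bounded is $Q=\E u^2$, which is finite. Let $P=\E[ts]$. Considering the cases $s\le1$ and $s>1$ separately gives $ts\le u\sqrt{\Phi(s)}+\Phi(s)$, so
\begin{equation}\label{eq:P}
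P\le\{Q\,\E\Phi(s)\}^{1/2}+\E\Phi(s).
\end{equation}

\emph{Step 1: the transverse component.} Let $h=p\wedge q=p_1q_2-p_2q_1$. Then $|h|\le\rho\norm q$, and
\begin{equation}\label{eq:h}
h^2=\norm p^2\,\delta\,\big(\norm{p+q}+\ps p{p+q}/\norm p\big)\le2\norm p^2\norm{p+q}\,\delta\le3\rho^2\tau\delta .
\end{equation}
So $\delta$ controls the component of $q$ across $p$. Both components of $q$ can be recovered from the derivatives of $h$. Indeed $\partial_1p=(1,0)$ and $\partial_2p=(0,1)$, so with $a_1=q_2$ and $a_2=-q_1$,
\begin{equation}\label{eq:commutator}
a_k=\partial_kh-p\wedge\partial_kq,\qquad a_1^2+a_2^2=\norm q^2 .
\end{equation}

\emph{Step 2: integration by parts.} Fix $k$, write $\partial=\partial_k$ and $a=a_k$, and set
\[
\chi=\{1+(\partial f)^2\}^{-1/2},\qquad\varphi=\frac{\chi}{\rho^2\tau}.
\]
Almost everywhere $0\le\partial^2f\le1$ and $|\partial g|\le4$. Hence $\chi|\partial U|\le5$ and $|\partial\chi|\le\chi/2$. We also have $|\partial(\rho^2)|\le\rho^2$ and $|\partial\tau|\le1+s$. Therefore $|\partial\varphi|\le(3+s/\tau)\varphi$, and
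\[
|\partial(\varphi a)|\le(3\norm q+2s)\varphi .
\]
Apply \eqref{eq:ibp} to $\Psi=\varphi ah$. This is allowed because $|\Psi|\le\norm q$, $|\partial\Psi|\lesssim\norm q+s$, and $q$ and $\partial U$ are square integrable. With \eqref{eq:commutator}, we obtain
\[
\E[\varphi a^2]=\E[\varphi ah\,\partial U]-\E[h\,\partial(\varphi a)]-\E[\varphi a\,(p\wedge\partial q)].
\]
By \eqref{eq:h}, $\varphi\norm q\,|h|\le\chi u\sqrt{3\delta}$. Moreover $\varphi|h|\le t$ and $\varphi|a|\,\norm p\le t$. Consequently
\begin{equation}\label{eq:first}
\E[\varphi a^2]\le8\,\E[u\sqrt{3\delta}]+3P\le14\,(Q\,\E\delta)^{1/2}+3P .
\end{equation}

\emph{Step 3: removing the factor $\chi$.} Let $\theta=\chi\,\partial f$. Then $|\theta|\le1$, $|\partial\theta|\le1$, and
\[
\theta\,\partial U\ge\chi(\partial f)^2-4=\chi^{-1}-\chi-4\ge\chi^{-1}-5 .
\]
Since $u^2/\tau=t^2\le t$, we also have $|\partial(u^2)|\le2ts+u^2(2+s/\tau)\le3ts+2u^2$. Applying \eqref{eq:ibp} to $\Psi=u^2\theta$ gives
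\begin{equation}\label{eq:second}
\E[u^2/\chi]\le5Q+\E[\partial(u^2\theta)]\le8Q+3P .
\end{equation}

\emph{Step 4: conclusion.} By the Cauchy--Schwarz inequality, $\{\E[a^2/(\rho^2\tau)]\}^2\le\E[\varphi a^2]\,\E[u^2/\chi]$. We insert \eqref{eq:first} and \eqref{eq:second} for $k=1,2$, and use $a_1^2+a_2^2=\norm q^2$, to get
\[
Q^2\le4\,\{14\,(Q\,\E\delta)^{1/2}+3P\}\,(8Q+3P).
\]
If $P\le Q/300$, this gives $Q\le504\,(Q\,\E\delta)^{1/2}+0.36\,Q$, so $Q\lesssim\E\delta$. Otherwise $Q\le300P$, and \eqref{eq:P} gives $Q\lesssim\E\Phi(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transport}]
Let $s_i$ be the function $s$ of Lemma \ref{lem:local} at pixel $i$. For a matrix $B$ set
\[
s_i(B)=\sum_{k,l=1}^2\big(|B_{i+e_l,\,i+e_k}|+|B_{i,\,i+e_k}|\big),
\]
so that $s_i\le s_i(S)$. Split $S=S'+S''$ into its spectral parts with eigenvalues in $(-1,1]$ and in $(1,\infty)$. Each matrix entry occurs a bounded number of times in $\sum_is_i(B)$, so $\sum_is_i(S')^2\lesssim\tr(S'^2)$. Since $S''\succeq0$, we have $|S''_{jl}|\le(S''_{jj}+S''_{ll})/2$, so $\sum_is_i(S'')\lesssim\tr S''$.

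The function $\Phi$ is increasing, and $\Phi(a+b)\le2(a^2+b)$ for $a,b\ge0$. Also $z-\log(1+z)\ge\Phi(|z|)/4$ for $z>-1$. It follows that
\[
\sum_i\Phi(s_i)\lesssim\tr(S'^2)+\tr S''\le4\tr\{S-\log(I+S)\}.
\]
In the notation of Lemma \ref{lem:local}, $\cost(p,q)\le\beta u^2$. Summing that lemma over $i$ and using $\beta\le1$ gives
\[
\sum_i\E\,\cost(D_iX,D_iW)\lesssim\beta\sum_i\E\,\delta(D_iX,D_iW)+\E\tr\{S-\log(I+S)\}.
\]
Lemma \ref{lem:entropy} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:BL}}\label{app:BL}

a) First let $F$ be smooth and compactly supported, and put $V=\Var F(X)$. For small $\eta>0$, the measure $\nu=\{1+\eta(F-\pi(F))\}\pi$ satisfies the hypotheses of Theorem \ref{thm:transport}, and $\KL(\nu|\pi)\le\eta^2V$. Every log-concave probability measure has a finite Poincar\'e constant, and $\Was_2^2(\nu,\pi)\le2C_P(\pi)\Var_\pi(\mathrm d\nu/\mathrm d\pi)$ by \cite{Liu}. Hence $\E\norm W^2=O(\eta^2)$ as $\eta\to0$, with $\pi$ and $F$ fixed. Taylor's formula gives
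\[
\eta V=\E[F(X+W)-F(X)]=\E\ps{\nabla F(X)}W+O(\eta^2).
\]

Let $z=\Hm(X)^{-1}\nabla F(X)$, a bounded random vector, and $\omega_i=\omega(\norm{D_iX})$. Then
\[
\ps{\nabla F(X)}W=\ps z{GW}+\sum_i\omega_i\ps{D_iz}{D_iW},
\]
and $\omega_i\norm{D_iW}^2\le(1+\norm{D_iW}/r)\,\cost(D_iX,D_iW)$. The Cauchy--Schwarz inequality and Theorem \ref{thm:transport} yield
\begin{align*}
\E\ps{\nabla F(X)}W&\le\{C\KL(\nu|\pi)\}^{1/2}\Big\{\E\ps z{Gz}+\sum_i\E\big[\omega_i\norm{D_iz}^2(1+\norm{D_iW}/r)\big]\Big\}^{1/2}\\
&\le\{C\eta^2V\}^{1/2}\,\{\E\ps z{\Hm(X)z}+O(\eta)\}^{1/2}.
\end{align*}
Dividing by $\eta$ and letting $\eta\to0$ proves the claim for this $F$. For a general $F$, apply it to $F\zeta(\cdot/n)$, where $\zeta$ is a smooth cut-off equal to $1$ near the origin. Since $\norm{\Hm(x)^{-1}}$ grows at most polynomially, we may let $n\to\infty$ by dominated convergence.

\smallskip
b) Let $\bar\Hm=G+\sum_i\omega(m_i)D_i^\top D_i$, let $v\in\R^d$, and put $z=\bar\Hm^{-1}v$. For all $x$ and $w$, the Cauchy--Schwarz inequality gives $\ps vw^2=\ps{z}{\bar\Hm w}^2\le\ps w{\Hm(x)w}\,b(x)$, where
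\[
b(x)=\ps z{Gz}+\sum_i\frac{\omega(m_i)^2}{\omega(\norm{D_ix})}\norm{D_iz}^2 .
\]
Thus $\ps v{\Hm(x)^{-1}v}\le b(x)$. By \eqref{eq:borell}, $\E(r+\norm{D_iX})^3\lesssim(r+m_i)^3$, so $\E b(X)\lesssim\ps z{\bar\Hm z}=\ps v{\bar\Hm^{-1}v}$. It remains to apply a) to $F=\ps v\cdot$.

\smallskip
c) The upper bound follows from b), since $\omega$ is decreasing. For the lower bound, replace $\norm p$ in the total variation by $\psi(p)=(\norm p^2+\eta^2)^{1/2}$. The bound \eqref{eq:score} holds for the smoothed posterior. Since $\norm{\nabla\psi}\le1$, \eqref{eq:ibp} gives
\[
\E\tr\nabla^2\psi(D_iX)=\sum_{k=1}^2\E\big[(\nabla\psi(D_iX))_k\,\partial_{i+e_k}U(X)\big]\le10/r .
\]
As $\nabla^2\psi\succeq0$ and $\omega(0)=\beta/r$, we get $\E\nabla^2U(X)\preceq G+10\,\omega(0)\Delta$. The Cram\'er--Rao inequality $\Cov(X)\succeq\{\E\nabla^2U(X)\}^{-1}$ proves the bound for the smoothed posterior. Its covariance converges to that of $\pi$ as $\eta\to0$.

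\smallskip
d) The first bound follows from b) and \eqref{eq:K2}. The second follows from Klartag's theorem \cite{K23}: $C_P(\mu)\lesssim\norm{\Cov_\mu}\log d$ for every log-concave probability measure $\mu$ on $\R^d$, $d\ge2$. \qed

\section{Proofs of Theorems \ref{thm:pixel} and \ref{thm:tv}}\label{app:myula}

The function $g$ is $\Gamma$-Lipschitz with $\Gamma=\beta\sqrt{8d}$. Hence $\norm{\nabla g^\lambda}\le\Gamma$ and $g-\lambda\Gamma^2/2\le g^\lambda\le g$ (see \cite[Appendix A]{DMP}).

\begin{lemma}\label{lem:evi}
Assume \Hyp{H:f} and $\gamma\le r^2/2$. Let $\mu_k$ be the law of $X^{(k)}$, where $\mu_0$ has a finite second moment, and let $w_k=\Was_2(\mu_k,\pi)$. Then, for all $n\ge1$,
\[
(w_n-\gamma\Gamma)^2+2\gamma\sum_{k=1}^n\KL(\mu_k|\pi)\le(w_0+\gamma\Gamma)^2+96\,n\gamma^2d/r^2 .
\]
In particular, the law $\bar\mu_n$ of the output of a run of length $n$ satisfies
\begin{equation}\label{eq:run}
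\KL(\bar\mu_n|\pi)\le\frac{(w_0+\gamma\Gamma)^2}{2\gamma n}+\frac{48\gamma d}{r^2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $b=\nabla f(x)+\nabla g^\lambda(x)$ and $x^+=x-\gamma b$. Since $\gamma L_f\le1/2$,
\[
f(x^+)\le f(x)-\gamma\norm b^2+\gamma\Gamma\norm b+\tfrac\gamma4\norm b^2\le f(x)-\tfrac\gamma2\norm b^2+\gamma\Gamma^2 .
\]
By convexity, $\ps b{x-z}\ge U(x)-U(z)-\lambda\Gamma^2/2$ for every $z$. Expanding $\norm{x^+-z}^2$ and using these two bounds gives
\[
\norm{x^+-z}^2\le\norm{x-z}^2-2\gamma\{f(x^+)+g(x)-U(z)\}+\gamma(\lambda+2\gamma)\Gamma^2 .
\]
Let $\mu_k^+$ be the image of $\mu_k$ under $x\mapsto x^+$. Integrating against an optimal coupling of $\mu_k$ and $\pi$, we get
\[
\Was_2^2(\mu_k^+,\pi)\le w_k^2-2\gamma\{\mu_k^+(f)+\mu_k(g)-\pi(U)\}+\gamma(\lambda+2\gamma)\Gamma^2 .
\]

The law $\mu_{k+1}$ is obtained from $\mu_k^+$ by running the heat flow for a time $\gamma$. Therefore $\mu_{k+1}(f)\le\mu_k^+(f)+\gamma L_fd$. With $\Ent(\mu)=\int\mu\log\mu$, the evolution variational inequality for the heat flow (\cite[Chapter 11]{AGS}; see also \cite{DMM}) gives
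\[
w_{k+1}^2\le\Was_2^2(\mu_k^+,\pi)-2\gamma\{\Ent(\mu_{k+1})-\Ent(\pi)\}.
\]
Set $V_k=w_k^2-2\gamma\{\mu_k(g)-\pi(g)\}+\gamma^2\Gamma^2$. Since $\KL(\mu|\pi)=\mu(U)+\Ent(\mu)-\pi(U)-\Ent(\pi)$, these inequalities combine to
\[
V_{k+1}+2\gamma\KL(\mu_{k+1}|\pi)\le V_k+\gamma(\lambda+2\gamma)\Gamma^2+2\gamma^2L_fd\le V_k+96\gamma^2d/r^2 .
\]
Finally $|\mu_k(g)-\pi(g)|\le\Gamma w_k$, so $(w_k-\gamma\Gamma)^2\le V_k\le(w_k+\gamma\Gamma)^2$. Summing over $k$ proves the first claim, and \eqref{eq:run} follows from the convexity of relative entropy.
\end{proof}

The law $\bar\mu_n$ is a Gaussian convolution with a finite second moment, so Theorem \ref{thm:transport} applies to it.

\begin{proof}[Proof of Theorem \ref{thm:pixel}]
We have $w_0\le2R\sqrt d$ and $\gamma\Gamma\le R\sqrt d$. By \eqref{eq:run}, $\KL(\bar\mu_n|\pi)\le\kappa d$. Since $n\gamma\kappa\le10R^2$, Lemma \ref{lem:evi} also gives $w_k^2\lesssim R^2d$ for all $k\le n$. By convexity of $\Was_2^2$, the optimal coupling $(X,X+W)$ of $\pi$ and $\bar\mu_n$ satisfies $\E\norm W^2\lesssim R^2d$.

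Put $\tau_i=r+\norm{D_iX}+\norm{D_iW}$, so that $\sum_i\E\tau_i^2\lesssim R^2d$. From $\cost(D_iX,D_iW)\ge\beta r^2\norm{D_iW}^3/\tau_i^4$, H\"older's inequality and Theorem \ref{thm:transport}, we obtain
\[
\frac1d\sum_i\E\norm{D_iW}\le\Big(\frac{\sum_i\E\,\cost(D_iX,D_iW)}{\beta r^2d}\Big)^{1/3}\Big(\frac1d\sum_i\E\tau_i^2\Big)^{2/3}\lesssim\Big(\frac{\kappa R^4}{\beta r^2}\Big)^{1/3}.
\]
Theorem \ref{thm:transport} and \Hyp{H:K} also give $\E\norm{K*W}^2\le2\kappa d/\alpha$, and hence $d^{-1}\E\norm{K*W}_1\le(2\kappa/\alpha)^{1/2}$. The error bound now follows from \eqref{eq:K} with $s=1$. For the last claim, take $\kappa$ to be a small multiple of $\varepsilon^3R^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
In this proof constants depend on $L_f,\beta,\alpha,\ell$. Let $\eta=\varepsilon/(8J)$. By \eqref{eq:borell} and a union bound, $\bar M=CM\log(d/\varepsilon)$ satisfies, for $C$ large enough, $\bar M\ge r$ and $\mathbb P(\max_i\norm{D_iX}>\bar M)\le\eta$.

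\emph{Step 1: from entropy to distance.} Let $\nu$ be as in Theorem \ref{thm:transport}, with $\KL(\nu|\pi)\le\kappa$. We claim that there is a law $\nu'$ such that
\begin{equation}\label{eq:trunc}
\dtv(\nu,\nu')\le2\eta,\qquad\Was_2^2(\nu',\pi)\le B(\kappa):=C(\bar M^3\kappa+\bar M^4\kappa^2/\eta).
\end{equation}
Let $Y=\sum_i\cost(D_iX,D_iW)$, so that $\E Y\le\kappa/c_0$. The event
\[
\Omega=\{\max_i\norm{D_iX}\le\bar M,\ \ Y\le\kappa/(c_0\eta)\}
\]
has probability at least $1-2\eta$. Let $\nu'$ be the law of $X+1_\Omega W$. For $\norm p\le\bar M$ we have $\cost(p,q)\gtrsim\min(\norm q^2/\bar M^3,\norm q/\bar M^2)$. On $\Omega$ it follows that
\[
\ps W{\Delta W}\lesssim\bar M^3Y+\bar M^4Y^2\lesssim(\bar M^3+\bar M^4\kappa/\eta)\,Y .
\]
Together with $\E\ps W{GW}\le2\kappa$ and \eqref{eq:K2}, this proves \eqref{eq:trunc}.

\emph{Step 2: induction over the runs.} Let $\kappa_j=2^{-j}d$, so that $48\gamma_jd/r^2=\kappa_j/2$. Choose
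\[
n_0=\lceil9R^2/\gamma_0\rceil,\qquad n_j=\Big\lceil\frac{2B(\kappa_{j-1})+2\gamma_j^2\Gamma^2}{\gamma_j\kappa_j}\Big\rceil\quad(1\le j\le J).
\]
We show that the output of run $j$ is within $2j\eta$, for $\dtv$, of a law $\nu_j$ that satisfies the hypotheses of Theorem \ref{thm:transport} and $\KL(\nu_j|\pi)\le\kappa_j$. For $j=0$ take the law of the output itself and use \eqref{eq:run}. Given $\nu_{j-1}$, let $\nu_j$ be the law of the output of run $j$ started from the law $\nu'_{j-1}$ of Step 1. Then $\KL(\nu_j|\pi)\le\kappa_j$ by \eqref{eq:run}. A Markov kernel does not increase $\dtv$, so the distance to the actual output grows by at most $2\eta$.

Since $\kappa_J\le\varepsilon^2$, Pinsker's inequality gives $\dtv(\mu,\pi)\le2J\eta+\varepsilon/\sqrt2\le\varepsilon$. Finally, $n_0\lesssim R^2$, and $n_j\lesssim d(\bar M^3/\kappa_j+\bar M^4/\eta)$ for $j\ge1$. As $\kappa_J\ge\varepsilon^2/2$, the total is at most $C(R^2+d\bar M^3\varepsilon^{-2}+d\bar M^4J^2\varepsilon^{-1})$, which implies the stated bound.
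\end{proof}

\section{Proofs of Propositions \ref{prop:deconv}, \ref{prop:model} and \ref{prop:sharp}}\label{app:appli}

\begin{proof}[Proof of Proposition \ref{prop:deconv}]
In this proof constants depend on $K,\sigma,\beta,R_0$. Let $S=\max_j\E|X_j|$, attained at a pixel $o$. Let $b=b_0(S+\Lambda)^{1/2}$, with $b_0\ge1$ to be chosen, and set $\chi_j=\mathrm{e}^{-|j-o|/b}$. For a random image $Y$ write $[Y]=\sum_j\chi_j\E Y_j$. Products of images are taken pixel by pixel. We have $[\one]\le\min(d,Cb^2)$. Since $\chi$ is an average of indicators of balls, \eqref{eq:data} gives $[y^2]\le R_0^2([\one]+\Lambda)$.

\emph{Step 1: a local energy estimate.} Apply \eqref{eq:ibp} to $\Psi=\chi_jx_j$ and sum over $j$:
\[
[\one]=\sigma^{-2}\E\ps{A(\chi X)}{AX-y}+\beta\sum_i\E\frac{\ps{D_i(\chi X)}{D_iX}}{\norm{D_iX}} .
\]
For pixels $j,j'$ at a bounded distance from each other, $|\chi_j-\chi_{j'}|\lesssim\chi_j/b$. Hence $|(A(\chi X))_j-\chi_j(AX)_j|$ and $\norm{D_j(\chi X)-\chi_jD_jX}$ are both at most $Cb^{-1}\chi_j\sum_{j'}|X_{j'}|$, where the sum is over a bounded neighbourhood of $j$. Young's inequality then gives
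\[
[(AX)^2]+\sum_i\chi_im_i\lesssim[\one]+\Lambda+b^{-2}[X^2].
\]
Because $\sum_jK_j=1$, we have $|X_j|\le1+(AX)_j^2+C\sum_i\norm{D_iX}$, again with a sum over a bounded neighbourhood of $j$. So the finite quantity $\mathcal E=[\,|X|\,]+[(AX)^2]$ satisfies
\[
\mathcal E\lesssim[\one]+\Lambda+b^{-2}[X^2].
\]
By \eqref{eq:borell}, $\E X_j^2\lesssim S\,\E|X_j|$, so $b^{-2}[X^2]\lesssim b_0^{-2}\mathcal E$. None of the constants so far depends on $b_0$. We fix $b_0$ large enough to absorb this term, and obtain, for some constant $C_1$,
\begin{equation}\label{eq:energy}
\mathcal E\le C_1\min(S+\Lambda,\,d+\Lambda).
\end{equation}

\emph{Step 2: excluding a spike.} The sequences $K_1*K$, with $K_1$ finitely supported, are dense in $c_0(\Z^2)$. Indeed, suppose that $a\in\ell_1(\Z^2)$ is orthogonal to all translates of $K$. Then the continuous function $\hat a$ vanishes wherever the non-zero trigonometric polynomial $\hat K$ does not, so $a=0$. Density follows from the Hahn--Banach theorem.

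We can therefore write the unit impulse as $K_1*K+K_2$, where $\norm{K_2}_\infty\le1/(2\mathrm eC_1)$ and $K_1,K_2$ are supported in a ball of radius $n_*$ around $0$. These objects do not depend on $N$, $y$ or $\Lambda$. If $N\le2n_*$, then $S\le\mathcal E\lesssim\Lambda$ by \eqref{eq:energy}. If $b\le n_*$, then $S\le n_*^2$. In the remaining case the ball embeds in $\T$, and $\chi\ge1/\mathrm e$ on its translate around $o$. From $X=K_1*(AX)+K_2*X$ and \eqref{eq:energy} we get
\[
S\le\norm{K_1}(\mathrm e\,\mathcal E)^{1/2}+\norm{K_2}_\infty\,\mathrm e\,\mathcal E\le C(S+\Lambda)^{1/2}+\tfrac12(S+\Lambda).
\]
Hence $S\lesssim\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:model}]
Let $\xi$ be the zero-mean part of $x^\circ$, and let $\Pi$ be the orthogonal projection onto $(A\one)^\perp$. Integrating \eqref{eq:posterior} along $\one$ shows that the zero-mean part of $X$ has density proportional to $\exp\{-\norm{\Pi(Ax-y)}^2/(2\sigma^2)-\beta\TV(x)\}$. This is the conditional law of $\xi$ given $\Pi y$. Hence $m_i=\E[\,\norm{D_i\xi}\mid\Pi y\,]$.

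By homogeneity $\beta\,\E\TV(\xi)=d-1$, and so $\E\norm{D_i\xi}\le1/\beta$ by translation invariance. Now \eqref{eq:borell} and Jensen's inequality give $\E\,\mathrm e^{c\beta m_i}\le2$, where the expectation is over the data. A union bound concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We treat the two penalties together and call either of them $g$. For both, $|\partial_jg|\le4$ and $g(y)=Md$, because $D_iy=(\pm M,0)$. Note that $Ay=y$.

\emph{Step 1: contrast.} By \eqref{eq:ibp} and convexity,
\[
d=\E\ps{X-y}{\nabla U(X)}\ge\E U(X)-U(y)\ge\sum_im_i-Md .
\]
The posterior is invariant under translation by $e_2$ and by $4e_1$, so $m_i\le4(1+M)\le8M$.

\emph{Step 2: localisation.} Let $V=\Var(\ps vX)/d$, so that $V\le\norm{\Cov(X)}$. We may assume that $V\le d$. The map $x\mapsto-x_{\cdot+2e_1}$ preserves $\pi$ and sends $v$ to $-v$, so $\E\ps vX=0$. The identity $\E\nabla U(X)=0$ then reads $\E X-y=-\E\nabla g(X)$, and so $\norm{\E X-y}_\infty\le4$.

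By Pr\'ekopa's theorem $AX$ is $1$-strongly log-concave on $v^\perp$, so $\Var((AX)_j)\le1$ \cite{BL}. Since $X=AX+v\ps vX/d$ and $V\le d$, we obtain $\E(X_j-y_j)^2\le20$. Write $p=D_iX$. Applying \eqref{eq:borell} to $X-y$ gives
\begin{equation}\label{eq:tail}
\E p_2^2\lesssim1,\qquad\mathbb P(|p_1|\le M/2+1)\lesssim\mathrm e^{-cM}.
\end{equation}

\emph{Step 3: Fisher information along $v$.} Let $\theta(p)$ be $p_1/\norm p$ in the isotropic case and $\operatorname{sign}p_1$ in the anisotropic case. Its distributional derivative $\theta'$ with respect to $p_1$ is $p_2^2/\norm p^3$ in the first case. In the second case it is twice the Dirac mass at $p_1=0$, and $\E\theta'(p)$ means twice the density of $p_1$ at $0$. Since $\theta$ is bounded and monotone in $p_1$, the integrations by parts below are valid in the Stieltjes sense.

We have $Av=0$ and $D_iv=(\pm2,0)$, so $\partial_vU(x)=\sum_i(D_iv)_1\theta(D_ix)$. Therefore
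\[
\E[\ps vX\,\partial_vU(X)]=d,\qquad\E(\partial_vU(X))^2=4\sum_i\E\,\theta'(D_iX).
\]
By the Cauchy--Schwarz inequality, $1/V\le4\max_i\E\,\theta'(D_iX)$.

Let $\zeta(p_1)\in[0,1]$ be a $1$-Lipschitz cut-off, equal to $1$ for $|p_1|\le M/2$ and to $0$ for $|p_1|\ge M/2+1$. Integrating by parts in $x_{i+e_1}$, and then using \eqref{eq:score} and \eqref{eq:tail}, gives
\[
\E[\zeta\theta']=\E[\theta\,(\zeta\,\partial_{i+e_1}U-\zeta')]\lesssim\mathrm e^{-cM}.
\]
The remaining term $\E[(1-\zeta)\theta']$ is at most $8\,\E p_2^2/M^3\lesssim M^{-3}$ in the isotropic case, and it vanishes in the anisotropic case. Thus $V\gtrsim M^3$ in the first case and $V\gtrsim\mathrm e^{cM}$ in the second.
\end{proof}

\end{document}
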